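\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{conjecture}{Conjecture}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\logit}{logit}

\title{Computational limits of community detection\\ in sparse latent space models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
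\maketitle

\begin{abstract}
We show that the signature of the quadratic form in a latent eigenmodel governs whether optimal community detection is tractable. If the form is semidefinite, one polynomial-time algorithm attains the exact recovery threshold for all log-concave latent distributions of bounded support, at average degrees up to $(\log n)^{2-\epsilon}$. It needs neither the form, the distributions, nor the number of communities. For every indefinite form, there are models with two balanced communities and degree of order $\log n$ in which exact recovery is possible but, under the Kesten--Stigum hardness conjecture, intractable. At degree of order $(\log n)^2$ such a gap occurs for every nonzero form.
\end{abstract}

\section{Introduction}

For blockmodels with a fixed number of large communities, the theory of consistent community detection has a simple message. The best misclustering proportion is, at the level of exponents, the error of a test about a single node when everything about the other nodes is known. Spectral clustering followed by local refinement attains this error \cite{AS15,ZZ16,GMZZ17,GMZZ18}. In particular, exact recovery can be done in polynomial time down to its information-theoretic threshold \cite{Abbe18}.

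Latent space models \cite{HRH02,HRT07} allow nodes in the same community to differ. We study the latent eigenmodel of Hoff \cite{Hoff08}. Node $i\in[n]$ has a label $\sigma_i\in[k]$, a degree parameter $\alpha_i$ and a position $z_i\in\R^d$. Given these, the entries $A_{ij}=A_{ji}$, $i<j$, of the adjacency matrix are independent Bernoulli$(P_{ij})$ variables, $A_{ii}=0$, and
\begin{equation}\label{eq:model}
\logit P_{ij}=\alpha_i+\alpha_j+z_i^\top Hz_j,\qquad \alpha_i=\tfrac12\log(D/n)+\omega_i .
\end{equation}
Here $H$ is a symmetric matrix and $D$ is the order of the degrees. The law of $(\omega_i,z_i)$ depends on $\sigma_i$. The choice $H=I_d$ gives the inner-product model \cite{MMY20}. An indefinite $H$ lets assortative and disassortative effects coexist.

Gao, Ma and Yuan \cite{GMY22} carried the blockmodel theory over to \eqref{eq:model} with two communities $N(\pm\mu,\tau^2I_d)$. They proved that spectral clustering followed by edge counting is nearly minimax when $\mu$ is an eigenvector of $H$ with a positive eigenvalue. They suggested that the method may be universal to some extent, and asked for limits and optimal algorithms beyond the eigenvector case. This paper addresses the general question behind theirs. For which eigenmodels can an efficient method be optimal, whatever the shapes of the communities?

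\subsection{Main contributions}

We give an algorithm and a matching computational lower bound.

On the algorithmic side, we define an explicit exponent $E_n$ and show that no estimator has expected misclustering proportion below $\exp(-E_n-C\sqrt D)$. When $H$ is semidefinite, a two-stage method achieves
\[
\exp\bigl\{-(1-o(1))E_n+\sqrt D(\log D)^{d+5}\bigr\}.
\]
This holds for any fixed number of communities and for a nonparametric class of latent laws that contains all log-concave laws on a fixed ball. The communities may overlap, have different shapes and change with $n$. The method is not told $H$, $k$ or the laws. For $D\le(\log n)^{2-\epsilon}$, it follows that $E_n=\log n$ is the exact recovery threshold and that it is attained in polynomial time. These results are unconditional.

On the computational side, we show that semidefiniteness is necessary, and that the term $\sqrt D$ cannot be improved beyond logarithmic factors. We construct models in the same class, with two balanced communities, where exhaustive search recovers every label and a degree count recovers all but $o(n)$ of them. An efficient algorithm that recovered the rest would detect a blockmodel below the Kesten--Stigum threshold, which is conjectured to be impossible. With $K$ a large constant, the picture for exact recovery is as follows.
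\begin{center}
\begin{tabular}{l|cc}
 & $K\log n\le D\le(\log n)^{2-\epsilon}$ & $D=K(\log n)^2$\\ \hline
$H$ semidefinite & efficient down to the threshold & hard for some laws\\
$H$ indefinite & hard for some laws & hard for some laws
\end{tabular}
\end{center}

The two scales have a short explanation. Displace a fixed fraction of the nodes by $\tau$ along a direction $e$. If $e^\top He\ne0$, their mutual log-odds move by about $\tau^2$. Efficient algorithms can miss this group only if $D\tau^4\lesssim1$. An outlying node at unit distance along $e$ reveals itself through its edges to the group, and these carry information of order $D\tau^2\lesssim\sqrt D$. This matters for exact recovery once $\sqrt D$ is comparable to $\log n$. An indefinite form has directions with $e^\top He=0$ and $He\neq0$. Near such a direction the group can stay hidden with $\tau$ of order one, and the information at stake is of order $D$.

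\subsection{Relation to prior work}

Our exponent extends the Chernoff--Hellinger divergence of Abbe and Sandon \cite{AS15} by the cost of atypical latent positions. The rate in \cite{GMY22} also combines a network part with a latent part. That paper allows some unbounded degree parameters and some indefinite forms, so our upper bound does not contain theirs. Optimal exponents for the popularity-adjusted blockmodel are given in \cite{DLGT25}. Density-based spectral clustering gives almost exact recovery in a blockmodel with latent geometry at superlogarithmic degree \cite{ASV26}. High-dimensional Gaussian positions are studied in \cite{LS23,FZ26}.

Computational gaps are expected for weak recovery \cite{DKMZ11,CLM18}, and for exact recovery when the communities are numerous or of sublinear size \cite{CX16}. We know of no earlier gap for exact recovery of two linear-size communities at logarithmic degree, nor of an earlier link between tractability and the signature of $H$.

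Several of our tools are borrowed. Low-rank approximation followed by inversion of the link is used as an initializer in \cite{MMY20}. Clustering by climbing an estimated density goes back to \cite{KNF76}, and climbing to connected cores appears in \cite{JJK18}. The last step of our reduction validates a candidate vector on held-out edges, as in \cite{DHSS25}.

\paragraph{Notation}
We write $|x|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For a symmetric matrix, $|M|=(M^2)^{1/2}$. Semidefinite means positive or negative semidefinite. An event holds whp if its probability tends to one. Positive constants $c,C$ do not depend on $n$ and may change between lines. Inequalities are asserted for all large $n$.

\section{Method}\label{sec:method}

The method has two stages. Besides $A$, it takes $D$, $d$ and a bound $L$ on $|(\omega_i,z_i)|$. Set
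\[
m=\lceil\log D\rceil,\qquad \rho=m^4\sqrt D,\qquad \eta=\min\{\rho,\tfrac12\log n\}.
\]

\paragraph{Initialization}
The first stage spends a small fraction of the edges to give each node a weight vector. It produces no labels. Best low-rank approximations are computed by truncating the eigendecomposition.

\begin{algo}[Initialization]\label{alg:init}\
\begin{enumerate}
\item Put each edge of $A$ into $A'$ independently with probability $1/m$, and let $A''=A-A'$. Obtain $\bar A$ from $A'$ by zeroing the rows and columns of nodes whose degree in $A'$ exceeds $D$.
\item Take the best rank-$(m+1)^d$ approximation of $(nm/D)\bar A$. Clip its entries to $[e^{-2L-L^2},e^{2L+L^2}]$ and take entrywise logarithms to get $\wh\Theta$.
\item Let $\Pi=I_n-\mathbf 1\mathbf 1^\top/n$, and let $U\Gamma U^\top$ be the best rank-$d$ approximation of $\Pi\wh\Theta\Pi$. Project the $j$th row of $U|\Gamma|^{1/2}$ onto the ball of radius $2L$ to get $\wh y_j$. Output $u_j=(1,\wh y_j)\in\R^{d+1}$.
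\end{enumerate}
\end{algo}

\paragraph{Refinement}
The second stage counts the remaining edges with these weights. The optimal decision boundary for the counts depends on the unknown latent laws. We use the valleys of the histogram of counts in its place.

\begin{algo}[Refinement]\label{alg:refine}\
\begin{enumerate}
\item Let $T_i=\sum_jA''_{ij}u_j$, and let $X_i=\lfloor T_i\rfloor$ coordinatewise. For $x\in\mathbb Z^{d+1}$ let $h(x)=\#\{i:X_i=x\}$.
\item Call $x$ a \emph{core point} if $h(x)\ge ne^{-\eta}$. Link core points at distance at most $\rho$. The connected components are the clusters.
\item For each $i$, start at $X_i$. Until a core point is reached, move to a maximizer of $h$ within distance $\rho$ of the current point. Let $\wh\sigma_i$ be the cluster reached. If a move fails to increase $h$, stop and set $\wh\sigma_i=1$.
\end{enumerate}
\end{algo}

Both stages run in polynomial time.

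\section{Theoretical results}\label{sec:theory}

\subsection{A decision-theoretic framework}

Write $w_i=(\omega_i,z_i)$. The pairs $(\sigma_i,w_i)$ are i.i.d., with $\Prob(\sigma_i=a)=\pi_a>0$ and $w_i\sim F_a$ given $\sigma_i=a$. We fix $k\ge2$, $d$, $\pi$ and $H$, normalized by $\|H\|_2=1$. The degree $D$ and the laws $F_a$ may depend on $n$. Put
\[
\nu=\sum_a\pi_aF_a,\qquad \Theta(w,w')=\omega+\omega'+z^\top Hz',\qquad g_w=e^{\Theta(w,\cdot)} .
\]
An estimator may output any number of clusters. Its loss is
\[
\ell(\sigma,\wh\sigma)=\min_{\iota}\frac1n\#\{i:\wh\sigma_i\ne\iota(\sigma_i)\},
\]
where $\iota$ ranges over injections of $[k]$ into the positive integers. Our lower bounds hold model by model, for estimators that know all the parameters.

\subsection{Assumptions on model parameters}

\begin{assumption}\label{as:bounded}
We have $D\to\infty$ and $D=O(\log^2n)$. Each $F_a$ is supported in $\cW=\{w:|w|\le L\}$ for a constant $L$.
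\end{assumption}

We measure the difference between two latent values by its effect on the log-odds:
\begin{equation}\label{eq:dist}
\dist(w,w')^2=\int\bigl(\Theta(w,\cdot)-\Theta(w',\cdot)\bigr)^2d\nu .
\end{equation}
Let $\cB^\delta=\{w\in\cW:\dist(w,\cB)\le\delta\}$.

\begin{assumption}\label{as:shape}
There is a constant $c_0\in(0,1)$ such that $F_a(\cB^\delta)\ge F_a(\cB)^{1-c_0\delta}$ for all $a$, all Borel sets $\cB\subset\cW$ and all $\delta\in[D^{-1/2}\log D,1]$.
\end{assumption}

This says that each community is in one piece. Every log-concave law $F$ on $\cW$ satisfies it. Indeed, $F((1-t)\cB+t\cW)\ge F(\cB)^{1-t}$, the set on the left is within Euclidean distance $2Lt$ of $\cB$, and $\dist(w,w')\le(1+L)|w-w'|$. The same argument covers uniformly Lipschitz images of such laws, so communities may be curved. Point masses and Gaussians conditioned on $\cW$ are examples. If the variances are $O(1/\log n)$, as in \cite{GMY22}, conditioning on a large ball changes the law of the network by $o(1)$ in total variation.

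A method that does not know the $F_a$ needs some such condition. Three separated point masses can be grouped into two communities in three ways, all with the same law of $A$.

\subsection{Two closely related testing problems}

\subsubsection{Testing one node}

For $w,w'\in\cW$ and $t\in[0,1]$ define
\begin{align}
I_t(w,w')&=\int\bigl[(1-t)g_w+tg_{w'}-g_w^{1-t}g_{w'}^t\bigr]d\nu,\label{eq:I}\\
J_a(w)&=-\log F_a\{w'':|w''-w|\le1/D\}.\nonumber
\end{align}
The first quantity measures how well edges distinguish $w$ from $w'$. The second measures how unusual $w$ is in community $a$. Our exponent is
\begin{equation}\label{eq:E}
E_n=\min_{a\ne b}\inf_{w,w'}E_{ab}(w,w'),\quad
E_{ab}(w,w')=\max_{0\le t\le1}\bigl\{(1-t)J_a(w)+tJ_b(w')+DI_t(w,w')\bigr\},
\end{equation}
where the infimum is over pairs with $J_a(w),J_b(w')<\infty$. For point masses, $I_t$ gives the Chernoff--Hellinger divergence. Each $F_a$ has a ball of radius $1/D$ with mass at least $D^{-C}$, so $0\le E_n\le CD$.

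\begin{lemma}\label{lem:test}
Suppose Assumption \ref{as:bounded} holds and $V\subset[n]$ is deterministic. Given $(w_j)_{j\in V}$, let $r$ be the Bayes error for the label of a new node from its edges to $V$. Then whp $r\ge\exp(-E_n-C\sqrt D)$.
\end{lemma}

\subsubsection{Detecting a planted block}

Fix $p\in(0,1/2)$. Let $\theta_i$ be i.i.d.\ Bernoulli$(p)$ and $v_i=\theta_i-p$. Given $\theta$, let the graph $B$ have independent edges with
\begin{equation}\label{eq:sbm}
\Prob(B_{ij}=1\mid\theta)=\frac\Delta n(1+\lambda v_iv_j).
\end{equation}
This is a two-block model in which both blocks have the same expected degree. Its Kesten--Stigum threshold is $\Delta\lambda^2p^2(1-p)^2=1$.

\begin{conjecture}[Kesten--Stigum hardness]\label{conj}
Let $\log n\lesssim\Delta\lesssim\log^2n$ and $\limsup\Delta\lambda^2p^2(1-p)^2<1$. No randomized algorithm with running time $\exp(\sqrt n)$ distinguishes $B$ from the Erd\H os--R\'enyi graph $G(n,\Delta/n)$ with both error probabilities tending to zero.
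\end{conjecture}

This is the subexponential form, at polylogarithmic degree, of the prediction of \cite{DKMZ11}. See \cite{CLM18} for unequal blocks and \cite{DHSS25} for subexponential versions in the symmetric model. It has the usual low-degree support. By the comparison in \cite{BBKMW21}, the low-degree likelihood ratio of \eqref{eq:sbm} has norm at most that of a subcritical spiked Wigner model. The latter is bounded up to degree $o(n/\log n)$ \cite{KWB22}.

\subsection{Rates of convergence}

\paragraph{Upper bounds}
The first result says that the log-odds of every possible node, however atypical, are nearly linear in the weights. This is the only place where semidefiniteness is used.

\begin{proposition}\label{prop:init}
Suppose $H$ is semidefinite and Assumption \ref{as:bounded} holds. Whp there are vectors $\phi_w\in\R^{d+1}$, determined by $A'$ and the latent variables, with $|\phi_w|\le C_0$ for a constant $C_0$ and
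\[
\sup_{w\in\cW}\frac1n\sum_{j=1}^n\bigl(\Theta(w,w_j)-\omega_j-\phi_w^\top u_j\bigr)^2\le\frac{Cm^{d+1}}{\sqrt D}.
\]
\end{proposition}

\begin{theorem}\label{thm:upper}
Suppose $H$ is semidefinite and Assumptions \ref{as:bounded} and \ref{as:shape} hold. Whp the output of Algorithms \ref{alg:init} and \ref{alg:refine} satisfies
\[
\ell(\sigma,\wh\sigma)\le\exp\Bigl\{-\Bigl(1-\frac2{\log D}\Bigr)E_n+\sqrt D(\log D)^{d+5}\Bigr\}.
\]
If $E_n\ge2\sqrt D(\log D)^{d+5}$, then whp the number of clusters is $k$.
\end{theorem}

\paragraph{Lower bounds}
The next theorem shows that $E_n$ is the optimal exponent in Theorem \ref{thm:upper} whenever $E_n\gg\sqrt D(\log D)^{d+5}$.

\begin{theorem}\label{thm:lower}
Under Assumption \ref{as:bounded} there is a constant $C$ such that every estimator has $\E\,\ell(\sigma,\wh\sigma)\ge\exp(-E_n-C\sqrt D)$. If $E_n+C\sqrt D\le\log n$, then also $\ell(\sigma,\wh\sigma)\ge\exp(-E_n-C\sqrt D)$ whp.
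\end{theorem}

The computational lower bound applies to every $H$.

\begin{theorem}\label{thm:hard}
For each $H$ there are constants $K,c>0$ with the following property. Let $D=O(\log^2n)$, and suppose that
\[
\text{(a) $H$ is indefinite and $D\ge K\log n$,}\qquad\text{or}\qquad\text{(b) $D\ge K\log^2n$.}
\]
Then there is a model with $k=2$ and $\pi_1=\pi_2$, satisfying Assumptions \ref{as:bounded} and \ref{as:shape}, such that:
\begin{enumerate}
\item[(i)] $E_n\ge cD$ in case (a), and $E_n\ge c\sqrt D$ in case (b);
\item[(ii)] some estimator has $\ell(\sigma,\wh\sigma)=0$ whp;
\item[(iii)] if Conjecture \ref{conj} holds, no algorithm with running time $\exp(n^{1/3})$ misclusters at most $n^{1/20}$ nodes whp, even if it knows the model.
\end{enumerate}
\end{theorem}

By (i), the gap persists when $E_n$ is an arbitrarily large multiple of $\log n$. Since a loss below $1/n$ is zero, the three theorems give the following dichotomy.

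\begin{corollary}\label{cor}
Fix $H$ and $\epsilon>0$, and let $\log n\ll D\le(\log n)^{2-\epsilon}$. Consider the models that satisfy Assumptions \ref{as:bounded} and \ref{as:shape}.
\begin{enumerate}
\item Let $H$ be semidefinite. If $\liminf E_n/\log n>1$, the method of Section \ref{sec:method} recovers all labels whp. If $\limsup E_n/\log n<1$, every estimator fails whp. This part does not need $D\gg\log n$.
\item Let $H$ be indefinite and assume Conjecture \ref{conj}. In some model with $E_n/\log n\to\infty$, exact recovery is possible but not in polynomial time.
\end{enumerate}
\end{corollary}

\section{Hard examples}\label{sec:hard}

We now construct the models of Theorem \ref{thm:hard}. Every node carries a hidden bit $\theta\sim\text{Bernoulli}(p)$, independent of its label. Write $v_\theta=\theta-p$. The constant $p\le1/10$ depends only on $H$ and is chosen in Appendix \ref{app:hard}.

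\paragraph{Embedding the planted block}
In case (a) let $\varsigma=1$. In case (b) let $\varsigma\in\{\pm1\}$ be an eigenvalue of $H$, with unit eigenvector $\mathbf e_0$. Set
\[
\lambda=\frac{\varsigma}{8p\sqrt D},\qquad M_{\theta\theta'}=\log(1+\lambda v_\theta v_{\theta'}),\qquad
\beta=\varsigma(M_{11}-2M_{01}+M_{00})=(1+o(1))|\lambda| .
\]
The symmetric array $M_{\theta\theta'}-\varsigma\beta v_\theta v_{\theta'}$ has zero double difference. It therefore equals $\kappa_\theta+\kappa_{\theta'}$ for some $\kappa_0,\kappa_1=o(1)$.

We need bounded vectors $\mathbf e,\mathbf f$ with $\mathbf e^\top H\mathbf e=\varsigma\beta$ and with $\gamma=\mathbf e^\top H\mathbf f$ large. In case (b) take $\mathbf e=\sqrt\beta\,\mathbf e_0$ and $\mathbf f=\varsigma\mathbf e_0$, so that $\gamma=\sqrt\beta$. In case (a) there are $\mathbf f,\mathbf f'$ with $\mathbf f^\top H\mathbf f=\mathbf f'^\top H\mathbf f'=0$ and $\mathbf f^\top H\mathbf f'=1$. Take $\mathbf e=\mathbf f'+\beta\mathbf f/2$, so that $\gamma=1$. In both cases $\lambda=o(\gamma)$ and $\gamma\le1$, and
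\begin{equation}\label{eq:snr}
D\gamma^2=D\ \text{ in case (a)},\qquad D\gamma^2\ge\sqrt D\ \text{ in case (b)}.
\end{equation}

\paragraph{The two communities}
A node has two further coordinates $(s,y)\in[0,1]^2$, independent of $\theta$. Its latent value is
\[
z=v_\theta\mathbf e+y\mathbf f,\qquad
\omega=s+\kappa_\theta-\log\E_{\theta'}\bigl[(1+\lambda v_\theta v_{\theta'})e^{\gamma yv_{\theta'}}\bigr].
\]
In community 2, $(s,y)=(0,0)$. In community 1, draw $\xi\in[0,1]$ with density proportional to $n^{-\xi}$. Let $(s,y)$ be $(1,0)$ for $\xi\le0.7$, $(1,1)$ at $\xi=0.8$, and $(0,1)$ for $\xi\ge0.9$, with linear interpolation in between.

Call a node of community 1 \emph{exceptional} if $\xi>0.7$, and a \emph{tip} if $\xi\ge0.9$. Nodes that are not exceptional are \emph{ordinary}. The expected numbers of exceptional nodes and of tips are asymptotically $n^{0.3}/2$ and $n^{0.1}/2$.

If $j$ is ordinary, then $e^{\Theta(w_i,w_j)-s_i-s_j}$ is $(1+\lambda v_iv_j)e^{\gamma y_iv_j}$ divided by its mean over $\theta_j$. Any function of $\theta_j$ with mean one has the form $1+bv_j$. Hence
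\begin{equation}\label{eq:profile}
e^{\Theta(w_i,w_j)}=e^{s_i+s_j}(1+b_iv_j),\qquad b_i=\frac{e^{\gamma y_i}-1}{1+p(e^{\gamma y_i}-1)}+O(\lambda).
\end{equation}
If $y_i=0$ then $b_i=\lambda v_i$ exactly. If $y_i=1$ then $\gamma/2\le b_i\le2\gamma$.

Ordinary nodes can thus be labelled by their degrees. A tip has the degree of a node in community 2, and differs from one only by a preference for neighbors with $\theta_j=1$. The graph determines these bits well enough to expose the preference, but they are planted below the Kesten--Stigum threshold.

\section{Discussions}

Spectral initialization followed by a local step is universal on semidefinite eigenmodels, up to an additive loss of about $\sqrt D$ in the exponent, once the local step is allowed to learn its decision boundary. Under Conjecture \ref{conj}, no efficient method avoids a loss of this order, and none is universal for an indefinite form. A guarantee for indefinite $H$ must therefore restrict the latent laws further, as the Gaussian assumption in \cite{GMY22} does.

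Our hard examples are designed for the reduction. They satisfy Assumption \ref{as:shape} but are not log-concave, and it would be interesting to find a gap for a log-concave location family. We also leave open the factor $(\log\log n)^{O(1)}$ in $D$ between the ranges where Theorems \ref{thm:upper} and \ref{thm:hard} settle exact recovery. Finally, the tuning parameters in Section \ref{sec:method} were chosen for the asymptotic proofs, and we make no claim about their finite-sample performance.

\appendix

\section{Proof of Lemma \ref{lem:test}}

The integrands in \eqref{eq:dist} and \eqref{eq:I} are nonnegative, bounded, and Lipschitz in $(w,w',t)$. Apply Hoeffding's inequality on a grid of mesh $1/n$. Whp, for all $w,w',t$,
\begin{equation}\label{eq:lln}
\text{replacing $\nu$ by $\tfrac1n\textstyle\sum_j\delta_{w_j}$ changes $\dist(w,w')^2$ and $I_t(w,w')$ by at most $n^{-1/3}$.}
\end{equation}

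Choose $a\ne b$ and $w,w'$ with $E_{ab}(w,w')\le E_n+1$. Let $P_w$ be the law of the neighborhood $N\subset V$ of a node at $w$. Put $R_0=e^{-J_a(w)}P_w$ and $R_1=e^{-J_b(w')}P_{w'}$. If $|N|\le C_1D$, moving $w$ by at most $1/D$ changes $P_w(N)$ by a bounded factor. Therefore
\[
r\ge c\sum_{|N|\le C_1D}\min\{R_0(N),R_1(N)\}.
\]
Let $\psi(t)=\log\sum_NR_0(N)^{1-t}R_1(N)^t$. The sum factorizes over $j\in V$, and the edge probabilities are $(D/n)g_w(w_j)+O(D^2/n^2)$. By \eqref{eq:lln},
\[
\psi(t)\ge-(1-t)J_a(w)-tJ_b(w')-DI_t(w,w')-o(1)\ge-E_n-2 .
\]
We finish with the classical tilting argument. Let $t$ minimize $\psi$ on $[0,1]$, let $R_t=e^{-\psi(t)}R_0^{1-t}R_1^t$ denote the tilted probability law, and let $Y=\log(R_1/R_0)$. Under the tilted law, $Y$ has mean $\psi'(t)$. This mean is zero if $0<t<1$, nonnegative if $t=0$, and nonpositive if $t=1$. In all three cases
\[
\min\{R_0,R_1\}=R_0^{1-t}R_1^t\min\{e^{-tY},e^{(1-t)Y}\}\ge R_0^{1-t}R_1^t\,e^{-|Y-\psi'(t)|}.
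\]
The tilted law has independent edges with probabilities $O(D/n)$, and $Y$ is affine in the edges with bounded coefficients. For $C_1$ large, the event $\{|N|\le C_1D,\ |Y-\psi'(t)|\le C_1\sqrt D\}$ thus has tilted probability at least $1/2$. Hence $r\ge c\exp(\psi(t)-C_1\sqrt D)$. \qed

\section{Proof of Proposition \ref{prop:init}}

\paragraph{Step 1: Estimating the log-odds.}
We use the following theorem of \cite{LLV17}. Let a graph have independent edges with probability matrix $P$, and let $d_0=n\max P_{ij}$. With probability at least $1-1/n$, after deleting the edges at any set of at most $10n/d_0$ nodes, the adjacency matrix is within $C(\sqrt{d_0}+\sqrt{d_1})$ of $P$ in operator norm. Here $d_1$ is the largest remaining degree.

For $A'$ we have $d_0\asymp D/m$. A node is trimmed with probability at most $e^{-D}$, so whp at most $ne^{-D/2}$ nodes are trimmed. Let $\Theta=(\Theta(w_i,w_j))_{ij}$, and let $W$ be its entrywise exponential. Since $P_{ij}=(D/n)W_{ij}+O(D^2/n^2)$ off the diagonal, whp
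\[
\|(nm/D)\bar A-W\|_2\le Cnm/\sqrt D .
\]
Expand $\exp(z_i^\top Hz_j)$ to order $m$. This gives a matrix $W_0$ of rank at most $(m+1)^d$ whose entries differ from those of $W$ by at most $C^m/m!\le1/D$. The approximation in step 2 of Algorithm \ref{alg:init} is within $2\|(nm/D)\bar A-W_0\|_2$ of $W_0$ in operator norm, and the difference has rank at most $2(m+1)^d$. The clipping interval contains the entries of $W$, and the logarithm is Lipschitz on it. Thus
\[
\|\wh\Theta-\Theta\|_{\rm F}\le n\varepsilon,\qquad\varepsilon=Cm^{d+1}/\sqrt D .
\]

\paragraph{Step 2: Taking a square root.}
Write $H=\varsigma|H|$ with $\varsigma=\pm1$. Let $Y$ have rows $y_j=|H|^{1/2}(z_j-\bar z)$, where $\bar z$ is the sample mean. Then $\Pi\Theta\Pi=\varsigma YY^\top$, so $\|U\Gamma U^\top-\varsigma YY^\top\|_{\rm F}\le2n\varepsilon$. The map $M\mapsto|M|$ is 1-Lipschitz on symmetric matrices in Frobenius norm. With $\wh Y=U|\Gamma|^{1/2}$, $\wh S=\wh Y\wh Y^\top$ and $S=YY^\top$, we get $\|\wh S-S\|_{\rm F}\le2n\varepsilon$. Minimizing over orthogonal $O$,
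\[
\min_O\|\wh YO-Y\|_{\rm F}^2=\operatorname{tr}\wh S+\operatorname{tr}S-2\|\wh S^{1/2}S^{1/2}\|_*
\le\|\wh S^{1/2}-S^{1/2}\|_{\rm F}^2\le\|\wh S-S\|_*\le2\sqrt{2d}\,n\varepsilon .
\]
The middle inequality is the Powers--St{\o}rmer inequality for positive semidefinite matrices \cite{PS70}. Since $|y_j|\le2L$, projecting the rows of $\wh Y$ does not increase the error. Take $\phi_w=(\omega+z^\top H\bar z,\ \varsigma O|H|^{1/2}z)$. Then
\[
\Theta(w,w_j)-\omega_j-\phi_w^\top u_j=\varsigma z^\top|H|^{1/2}(y_j-O^\top\wh y_j),
\]
and the proposition follows. \qed

\section{Proof of Theorems \ref{thm:upper} and \ref{thm:lower}}

\subsection{The weighted edge counts}

Let $G=e^{m^2}$ and $\delta=m^3/\sqrt D$. The number $G$ exceeds every fixed power of $D$. As $D=O(\log^2n)$, we have $\delta\eta\ge cm^3$, and
\begin{equation}\label{eq:scales}
e^{c_0\delta\eta/2}\ge G^{20},\qquad\eta\gg m^3,\qquad ne^{-\eta}\ge1 .
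\end{equation}
Let $\Lambda=\{x\in\mathbb Z^{d+1}:|x|\le D^2\}$. Partition $\cW$ into at most $D^C$ Borel \emph{cells} $Q$ of Euclidean diameter at most $D^{-2}$, and fix $w_Q\in Q$. Let $N_{aQ}$ count the nodes with $\sigma_i=a$ and $w_i\in Q$. By the inequalities of Markov and Chebyshev, whp for all $a,Q$,
\begin{equation}\label{eq:cells}
\tfrac12n\pi_aF_a(Q)-G^{1/4}\le N_{aQ}\le G^{1/4}n\pi_aF_a(Q).
\end{equation}
Also whp, $A'$ has at most $nD$ edges and maximum degree at most $\sqrt n$. Let $\cG$ be generated by the labels, the latent variables and $A'$. Until the end of Section \ref{sec:pfupper} we condition on $\cG$. We assume that these events, \eqref{eq:lln} and the conclusion of Proposition \ref{prop:init} hold. Write $D'=(1-1/m)D$, $\langle f\rangle=n^{-1}\sum_jf(j)$, $\|f\|=\langle f^2\rangle^{1/2}$ and $g_w(j)=g_w(w_j)$.

The entries $A''_{ij}$, $i<j$, are now independent. An entry vanishes if $A'_{ij}=1$, and otherwise has mean $(D'/n)g_{w_i}(j)(1+O(D/n))$. In particular, if $w_i\in Q$,
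\begin{equation}\label{eq:row}
\sum_j\bigl|\E A''_{ij}-(D'/n)g_{w_Q}(j)\bigr|\le1 .
\end{equation}

We first show that a classifier built from the true model has a wide margin on almost all nodes. Put $\wt g_w(j)=\exp(\omega_j+\phi_w^\top u_j)$ and
\[
l_w(x)=\phi_w^\top x-D'\langle\wt g_w\rangle,\qquad S_a(x)=\max_Q\{l_{w_Q}(x)-J_a(w_Q)\}.
\]
Let $a(x)$ be a maximizer of $S_a(x)$ over $a$. Call node $i$ \emph{good} if its degree in $A''$ is at most $mD$ and $S_{\sigma_i}(T_i)>S_b(T_i)+4C_0\rho$ for all $b\ne\sigma_i$. Each $S_a$ is $C_0$-Lipschitz. So for a good node,
\begin{equation}\label{eq:good}
\text{every lattice point $x$ within distance $\rho$ of $X_i$ lies in $\Lambda$ and has $a(x)=\sigma_i$.}
\end{equation}

\begin{lemma}\label{lem:margin}
Whp at most $N_*=n\exp\{-(1-2/m)E_n+Cm^{d+4}\sqrt D\}$ nodes are not good.
\end{lemma}

\begin{proof}
A degree exceeds $mD$ with probability at most $e^{-mD}\le e^{-E_n}$. Suppose $\sigma_i=a$ and $w_i\in Q$, and put $w=w_Q$. If the margin condition fails, there are $b\ne a$ and $w'=w_{Q'}$ with
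\begin{equation}\label{eq:fail}
l_{w'}(T_i)-l_w(T_i)\ge J_b(w')-J_a(w)-4C_0\rho .
\end{equation}
Let $E=E_{ab}(w,w')$, and let $t$ attain the maximum in \eqref{eq:E}. Put $f=\log(g_{w'}/g_w)$, $\wt f=\log(\wt g_{w'}/\wt g_w)$ and $\chi_t(x)=t(e^x-1)-(e^{tx}-1)$. The integrand of $I_t$ is $g_w\chi_t(f)$. The left side of \eqref{eq:fail} equals $\sum_jA''_{ij}\wt f(j)-D'\langle\wt g_w(e^{\wt f}-1)\rangle$. By \eqref{eq:row}, its log moment generating function at $t$ is at most
\begin{equation}\label{eq:mgf}
-D'\langle\wt g_w\chi_t(\wt f)\rangle+D'\langle(g_w-\wt g_w)(e^{t\wt f}-1)\rangle+C .
\end{equation}
All functions here are bounded. On bounded sets, $|\chi_t(x)|+|\chi_t'(x)|\le C|x|$. Proposition \ref{prop:init} gives $\|g_w-\wt g_w\|^2+\|f-\wt f\|^2\le\varepsilon$ with $\varepsilon=Cm^{d+1}/\sqrt D$. By Cauchy--Schwarz and \eqref{eq:lln}, the quantity \eqref{eq:mgf} is at most
\[
-D'I_t(w,w')+CD\sqrt\varepsilon\,\|f\|+CD\varepsilon+C .
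\]
Since $J_a,J_b\ge0$, we have $DI_t\le E$ and $D\|f\|^2\le C(DI_{1/2}+1)\le C(E+1)$. The last display is therefore at most $-DI_t+2E/m+CmD\varepsilon$. Now $F_a(Q)\le e^{-J_a(w)}$, so Chernoff's bound gives
\[
F_a(Q)\,\Prob\{\text{\eqref{eq:fail} holds}\}\le\exp\{-(1-2/m)E+CmD\varepsilon+4C_0\rho\}.
\]
Use $E\ge E_n$, sum over the nodes by \eqref{eq:cells}, sum over $b$ and $Q'$, and apply Markov's inequality.
\end{proof}

Next we describe the histogram. For a cell $Q$ let $T^Q=\sum_jN_ju_j$, with independent $N_j\sim\text{Bernoulli}((D'/n)g_{w_Q}(j))$. Let $q_Q$ be the law of $\lfloor T^Q\rfloor$, let $x_Q$ be a mode of $q_Q$, and let $\mu_Q=\E T^Q$. Put
\[
p_a(x)=\pi_a\sum_QF_a(Q)q_Q(x),\qquad\bar p=\sum_ap_a,\qquad h_a(x)=\#\{i:X_i=x,\ \sigma_i=a\}.
\]

\begin{lemma}\label{lem:hist}
Whp, for all $x\in\Lambda$ and all $a$, we have $h_a(x)\le Gnp_a(x)$, and $n\bar p(x)\ge G$ implies $h(x)\ge n\bar p(x)/G$.
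\end{lemma}

\begin{proof}
The first coordinate of $x$ is the degree, so only neighborhoods of size at most $D^2$ matter. If $w_i\in Q$, the probability of such a neighborhood for node $i$ is at most $C$ times its probability under $(N_j)$. Hence $\E h_a(x)\le CG^{1/4}np_a(x)$. Markov's inequality and a union bound prove the first claim.

Row $i$ of $A''$ is within total variation $C(\deg_{A'}(i)+D)D/n$ of independent Bernoulli$((D'/n)g_{w_i}(j))$ variables. These errors sum to $O(D^2)$. Replacing $w_i$ by $w_Q$ changes the relevant probabilities by a bounded factor. By \eqref{eq:cells}, $\E h(x)\ge cn\bar p(x)-G^{1/3}$.

Let $Y_i=\mathbf 1(X_i=x)$ and $V_{ij}=\Var\E[Y_i\mid A''_{ij}]$. The variables $Y_i,Y_j$ share only the entry $A''_{ij}$, so their covariance is at most $(V_{ij}+V_{ji})/2$. Independence of the entries gives $\sum_jV_{ij}\le\Var Y_i$. Thus $\Var h(x)\le2\E h(x)$. By Chebyshev's inequality the second claim fails at a given $x$ with probability at most $C/G$. A union bound finishes the proof.
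\end{proof}

Call two cells \emph{adjacent} if their $\dist$-distance is at most $\delta$.

\begin{lemma}\label{lem:moves}
For every cell $Q$ the following hold.
\begin{enumerate}
\item[(i)] If $q_Q(x)\ge e^{-m^3}$ then $|x-\mu_Q|\le\rho/10$. Moreover $q_Q(x_Q)\ge1/G$.
\item[(ii)] If $q_Q(x)<e^{-m^3}$, there is $x'$ with $|x'-x|\le\rho$ and $q_Q(x')\ge G^{10}q_Q(x)$.
\item[(iii)] If $Q'$ is adjacent to $Q$ then $|\mu_Q-\mu_{Q'}|\le\rho/10$. For each $a$, some adjacent $Q'$ has $F_a(Q')\ge F_a(Q)^{1-c_0\delta}/G$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Bernstein's inequality gives $\Prob(|T^Q-\mu_Q|>\rho/20)\le Ce^{-cm^8}$. A ball of radius $\rho$ contains at most $D^C$ lattice points.

(ii) Let $V(r)=\Prob(|T^Q-x|\le r)$ and $r_0=C_1\sqrt D$. Let $f$ be a $(1/r_0)$-Lipschitz function that equals one within distance $r$ of $x$ and zero beyond distance $r+r_0$. The Efron--Stein inequality gives
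\[
V(r)(1-V(r+r_0))\le\Var f(T^Q)\le\sum_j(\E N_j)\,\E\bigl(f(T^Q+u_j)-f(T^Q)\bigr)^2\le\frac{CD}{r_0^2}V(r+2r_0).
\]
For $C_1$ large this yields $V(r+2r_0)\ge\min\{1/2,2V(r)\}$. Start from $V(\sqrt{d+1})\ge q_Q(x)$ and iterate $\lfloor\rho/(4r_0)\rfloor\ge cm^4$ times. We obtain $V(\rho-\sqrt{d+1})\ge e^{m^3}q_Q(x)/2$. This mass is shared among at most $D^C$ lattice points within distance $\rho$ of $x$.

(iii) By \eqref{eq:lln}, $|\mu_Q-\mu_{Q'}|\le CD\|g_{w_Q}-g_{w_{Q'}}\|\le CD\delta\le\rho/10$. The cells adjacent to $Q$ cover $Q^\delta$, so the last claim follows from Assumption \ref{as:shape}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:pfupper}

If $N_*\ge ne^{-\eta}/2$, the asserted bound exceeds one and $E_n<2\sqrt D(\log D)^{d+5}$. So assume $N_*<ne^{-\eta}/2$, and work on the events of Lemmas \ref{lem:margin} and \ref{lem:hist}. Call $x$ \emph{high} if $h(x)>N_*$. Core points are high, and every high point holds a good node. By \eqref{eq:good}, a step of length at most $\rho$ from a high point stays in $\Lambda$ and preserves $a(\cdot)$.

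\paragraph{Step 1: Every high point climbs to the core.}
Let $x$ be high but not a core point. As $h(x)\ge1$, Lemma \ref{lem:hist} gives $h(x)/G\le n\bar p(x)\le Gh(x)$. Choose $a,Q$ to maximize $\zeta=\pi_aF_a(Q)q_Q(x)$. Then
\[
h(x)/(nG^2)\le\zeta\le Ge^{-\eta}.
\]
If $q_Q(x)<e^{-m^3}$, take $x'$ from Lemma \ref{lem:moves}(ii). Otherwise $F_a(Q)\le e^{-\eta/2}$ by \eqref{eq:scales}. Part (iii) and \eqref{eq:scales} then give an adjacent $Q'$ with $F_a(Q')\ge G^{19}F_a(Q)$. Take $x'=x_{Q'}$, which is within $3\rho/10$ of $x$ by parts (i) and (iii).

In both cases $\bar p(x')\ge G^{10}\zeta$. Hence $n\bar p(x')\ge G^8h(x)$, and $h(x')>h(x)$ by Lemma \ref{lem:hist}. Algorithm \ref{alg:refine} therefore moves from $x$ to a strictly higher point. Repeating this, it reaches a core point with the same value of $a(\cdot)$.

\paragraph{Step 2: Core points with the same label are connected.}
Fix $a$. By Lemma \ref{lem:hist}, each $x\in\Lambda$ with $\bar p(x)\ge Ge^{-\eta}$ is a core point. Call a cell \emph{heavy} if $F_a(Q)\ge G^3e^{-\eta}$. The mode of a heavy cell is a core point, and the modes of adjacent heavy cells are linked.

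Let $x$ be a core point with $a(x)=a$. Then $h_a(x)\ge h(x)-N_*\ge ne^{-\eta}/2$, so some $Q$ has $\pi_aF_a(Q)q_Q(x)\ge e^{-\eta}/G^2$. Apply Lemma \ref{lem:moves}(ii) repeatedly with this $Q$, until $q_Q\ge e^{-m^3}$. Each new point has $\bar p\ge G^8e^{-\eta}$ and is a core point. So $x$ is connected to a core point within $\rho/10$ of $\mu_Q$. By part (iii) and \eqref{eq:scales}, some $Q'$ adjacent to $Q$ has $F_a(Q')\ge G^{10}e^{-\eta}$. Thus $x$ is connected to $x_{Q'}$.

Let $\cB$ be the union of the heavy cells joined to $Q'$ by chains of adjacent heavy cells. The set $\cB^\delta\setminus\cB$ meets no heavy cell. By Assumption \ref{as:shape},
\[
F_a(\cB)^{1-c_0\delta}-F_a(\cB)\le G^4e^{-\eta}.
\]
If $F_a(\cB)\le1/2$, the left side is at least $G^{10}e^{-\eta}(2^{c_0\delta}-1)$, a contradiction. So $F_a(\cB)>1/2$. Only one component of heavy cells can have this property. Hence all core points with label $a$ lie in one cluster.

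\paragraph{Step 3: Counting errors.}
Links preserve $a(\cdot)$. By Step 2, the clusters correspond to distinct labels. By Step 1, every good node at a high point is assigned to the cluster of its own label. There are at most $(|\Lambda|+1)N_*\le GN_*$ other nodes, which proves the bound on the loss. Since $GN_*=o(n)$, whp each of the $k$ communities has a cluster. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Write $A_{ij}=\mathbf 1(U_{ij}\le P_{ij})$ with independent uniform $U_{ij}$, and choose $C_1$ so that always $P_{ij}\le C_1D/n$. Let $S$ be the first $\lfloor n/D^2\rfloor$ nodes, and
\[
S_0=\{i\in S:U_{ij}>C_1D/n\text{ for all }j\in S\setminus\{i\}\}.
\]
The set $S_0$ is independent of the labels and latent variables, and its nodes have no neighbors in $S$. Whp, $|S_0|\ge|S|/2$, each community has more than $\pi_{\min}n/2$ nodes outside $S$, and the bound of Lemma \ref{lem:test} holds with $V=S^c$. Condition on $(U_{ij})_{i,j\in S}$ and $(\sigma_j,w_j)_{j\notin S_0}$, and assume these events.

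Let $\iota_0(a)$ be the most frequent output label among the nodes of community $a$ outside $S$. Let $\wt\sigma_i$ be the smallest $a$ with $\iota_0(a)=\wh\sigma_i$, or $1$ if there is none. If $\ell<\pi_{\min}/4$, the optimal injection is $\iota_0$. Otherwise $n\ell\ge|S|$. In both cases
\[
n\ell(\sigma,\wh\sigma)\ge\#\{i\in S_0:\wt\sigma_i\ne\sigma_i\}.
\]
Given also $A$ and the estimator's random bits, the $\wt\sigma_i$ are fixed and the labels in $S_0$ are independent. Node $i$ is then wrong with probability at least its posterior Bayes error, which depends only on its edges to $S^c$. These posterior errors are i.i.d.\ with mean $r$. So $n\ell$ stochastically dominates a Binomial$(|S_0|,r)$ variable. Its mean is at least $n\exp(-E_n-C\sqrt D)/(4D^2)$. After enlarging $C$, the first claim follows directly and the second by Chebyshev's inequality. \qed

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

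We use the model of Section \ref{sec:hard}. Whp it has at most $n^{1/3}$ exceptional nodes and maximum degree at most $\log^3n$.

\subsection{The assumptions and the exponent}

Assumption \ref{as:bounded} is clear. By \eqref{eq:profile}, flipping $\theta$ with $(s,y)$ fixed moves a latent value by $O(|\lambda|+n^{-0.35})=O(D^{-1/2})$ in the distance $\dist$. This is below $\delta/2$ for every $\delta$ in Assumption \ref{as:shape}, which settles community 2.

In community 1 the latent value is Lipschitz in $\xi$. Given $\cB$, let $\Xi$ be the set of $\xi$ whose latent value lies in $\cB$ for some $\theta$. Then $\cB^\delta$ contains the latent values, for both $\theta$, of all $\xi$ within $c\delta$ of $\Xi$. The law of $\xi$ is log-concave on $[0,1]$. So $F_1(\cB^\delta)\ge\Prob(\xi\in\Xi)^{1-c\delta}\ge F_1(\cB)^{1-c\delta}$.

Let $w,w'$ be within $1/D$ of the supports of $F_1,F_2$. In community 1, either $s=1$ or $y=1$. By \eqref{eq:profile}, $g_w/g_{w'}\ge1+\gamma/4$ at ordinary values with $\theta=1$. Hence $I_{1/2}(w,w')\ge cp\gamma^2$, and \eqref{eq:snr} gives (i).

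\subsection{Exact recovery by exhaustive search}

Split the edges of $A$ into $A'$ and $A''$ by fair coins. Given the latent variables, whp the expected degree of each node $i$ in $A'$ is $(1+o(1))e^{s_i}(1+e)D/4$. Let $V$ be the set of nodes whose degree in $A'$ is below $(1+e)D/2$. For $K$ large, whp $V$ contains community 2 and no node with $s_i=1$. Its other members are exceptional and have $y_i=1$.

Let $u=\lfloor pn/4\rfloor$. For a set $U$ of size $u$, let $A'(U)$ be its number of internal edges and $\bar v_U$ the average of $v_j$ on it. For sets that consist of nodes of community 2 and exceptional nodes, the conditional mean of $A'(U)$ is
\[
\frac{Du^2}{4n}\bigl(1+\lambda\bar v_U^2\bigr)+o(n),\qquad\text{where}\quad\frac{Du^2|\lambda|}{4n}\sim\frac{pn\sqrt D}{512}.
\]
There are at most $\exp(Cpn\log(1/p))$ sets, and each count has variance at most $Cp^2nD$. By Bernstein's inequality, whp all deviations are at most $Cn\sqrt{Dp^3\log(1/p)}$, with $C$ independent of $p$.

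Let $U\subset V$ maximize $\varsigma A'(U)$. Whp community 2 contains $u$ nodes with $\theta_j=1$. Comparing with them gives
\[
\bar v_U^2\ge(1-p)^2-C\sqrt{p\log(1/p)}.
\]
Fix $p$ so small that the right side is at least $1/4$. Since $\bar v_U\ge-p$, we get $\bar v_U\ge1/2$.

Condition on $A'$ and the latent variables. By \eqref{eq:profile}, the number of $A''$-edges from $i$ to $U$ has mean $(Du/2n)e^{s_i}(1+b_i\bar v_U)+o(1)$. This is $(Du/2n)(1+o(\gamma))$ in community 2. It is at least $(Du/2n)(1+\gamma/4)-o(1)$ when $y_i=1$. Assign $i$ to community 2 exactly when $i\in V$ and this count is below $(Du/2n)(1+\gamma/8)$. Each node is wrong with probability at most $\exp(-cpD\gamma^2)$. By \eqref{eq:snr} this is below $n^{-2}$ for $K$ large, which proves (ii).

\subsection{The reduction}

Suppose an algorithm runs in time $\exp(n^{1/3})$ on every input and whp misclusters at most $n^{1/20}$ nodes. We build a test for \eqref{eq:sbm} with $\Delta=16D$ and with $p,\lambda$ as above. These parameters satisfy $\Delta\lambda^2p^2(1-p)^2\le1/4$.

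Let the algorithm first permute the nodes at random. Draw its random bits once and use them on all inputs. For a graph $Y$, let $\varphi(Y)=1$ if node 1 is placed in the cluster of largest total degree, and $\varphi(Y)=0$ otherwise. For $j\ge2$, let $\partial_j\varphi(Y)$ be the value of $\varphi$ with the edge $\{1,j\}$ present minus its value with that edge absent. Put $\partial_1\varphi=0$.

\paragraph{Step 1: The test.}
Given $B$, proceed as follows.
\begin{enumerate}
\item Split the edges into $B'$ and $B''$ by fair coins.
\item Draw uniform labels $\sigma_i\in\{1,2\}$ and put $s_i^0=\mathbf 1(\sigma_i=1)$. Keep each edge of $B'$ with probability $e^{s_i^0+s_j^0}/8$ to obtain $A^0$.
\item For every graph $Y$ that differs from $A^0$ in at most $n^{1/3}$ pairs, list the vector $x\in[-e,e]^n$ with $x_j=e^{s_j^0}\partial_j\varphi(Y)$.
\item Report a planted block if some listed vector has $\varsigma\sum_{i<j}x_ix_j(B''_{ij}-8D/n)\ge n^{0.9}$.
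\end{enumerate}
The list has at most $\exp(n^{0.4})$ vectors, and the running time is at most $\exp(\sqrt n)$.

\paragraph{Step 2: A listed vector is correlated with $v$.}
Let $B$ follow \eqref{eq:sbm}. Given $\sigma$ and $\theta$, the graph $A^0$ has independent edges with probabilities $(D/n)e^{s_i^0+s_j^0}(1+\lambda v_iv_j)$. Let $A$ follow the model of Section \ref{sec:hard} with the same $\sigma,\theta$ and fresh variables $\xi_i$. By \eqref{eq:profile}, the two edge probabilities differ by $O(D^2/n^2)$ on ordinary pairs and by $O(D/n)$ on the others. We can thus couple the graphs, without using $B''$, so that whp they differ in at most $n^{1/3}/2$ pairs.

Whp the cluster of largest total degree in $A$ differs from community 1 in at most $n^{1/20}$ nodes. The number of tips divided by its mean tends to one in $L^2$, and the mean is of order $n^{1/10}$. By exchangeability,
\begin{equation}\label{eq:accept}
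\Prob(\varphi(A)=1\mid\text{node 1 is a tip})\to1,\qquad\Prob(\varphi(A)=1\mid\sigma_1=2)\to0 .
\end{equation}
Condition on the random bits of $\varphi$, on $\theta_1$, on all variables of the nodes $j\ge2$, and on the edges of $A$ among these nodes. Let $P^1_j$ be the probability of the edge $\{1,j\}$ when node 1 is a tip, and $P^0_j$ its probability when $\sigma_1=2$. Let $\E_t$ denote expectation when these edges are drawn independently with probabilities $(1-t)P^0_j+tP^1_j$. By \eqref{eq:accept}, whp $\E_1\varphi-\E_0\varphi\ge1/2$. The expectation is multilinear in the edge probabilities. So for some $t\in[0,1]$,
\[
\frac12\le\frac{d}{dt}\E_t\varphi=\sum_{j\ge2}(P^1_j-P^0_j)\,\E_t\partial_j\varphi .
\]
For ordinary $j$, \eqref{eq:profile} gives $P_j^1-P_j^0=(D/n)\,b\,e^{s_j^0}v_j+O(D^2/n^2)$, where $b\in(0,3]$ does not depend on $j$. The exceptional $j$ contribute $o(1)$. Hence
\[
\E_t\sum_je^{s_j^0}v_j\,\partial_j\varphi\ge\frac n{7D}.
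\]
The sum is at most $en$ in absolute value, and node 1 has degree above $\log^3n$ with probability at most $n^{-2}$. So some neighborhood of node 1 of size at most $\log^3n$ makes the sum at least $n/(8D)$. The resulting graph is within $2\log^3n$ edits of $A$, and hence within $n^{1/3}$ edits of $A^0$. Thus whp a listed vector satisfies $x^\top v\ge n/(8D)$.

\paragraph{Step 3: Validation.}
Condition on $\theta$, $B'$ and the random choices in items 2 and 3 of the test, which fixes the list. Whp $B'$ has $O(nD)$ edges. The entries of $B''$ are independent. They vanish on the edges of $B'$, and elsewhere have mean $(8D/n)(1+\lambda v_iv_j)+O(D^2/n^2)$. For every listed $x$, the statistic in item 4 therefore has mean
\[
\frac{4D|\lambda|}{n}(x^\top v)^2+O(D^2).
\]
Under $G(n,\Delta/n)$ the same calculation gives mean $O(D^2)$. In both cases the variance is $O(nD)$. By Bernstein's inequality, a deviation of $n^{0.8}$ has probability at most $2\exp(-cn^{0.6}/D)$. Whp no listed vector has such a deviation.

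Under $G(n,\Delta/n)$, all the statistics are then below $n^{0.9}$. Under \eqref{eq:sbm}, the vector from Step 2 has statistic at least $|\lambda|n/(16D)-2n^{0.8}>n^{0.9}$. Both error probabilities tend to zero, which contradicts Conjecture \ref{conj} and proves (iii). \qed

\end{document}
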